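\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\title{Vectorization of Set Optimization Problems of Finite Cardinality:
Regularity and Sharp Dimension Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies when, and in what dimension, a set optimization problem can be replaced by a single vector optimization problem in the same variables. The set-valued objective consists of $p$ continuously differentiable functions with values in $\R^m$, and sets are compared by the lower set less relation. At first, under a rank condition, we prove that an exact replacement exists near a point if and only if the point is regular in the sense of Bouza, Quintana and Tammer. At a nonregular point, every finite dimension and every convex ordering cone fail, even if discontinuous objectives are allowed. Next, we ask that the weakly minimal solutions be reproduced only up to an error $\eps$. If the original cone is finitely generated and $r=\min\{m,p\}\ge2$, the least dimension has the exact order $\eps^{-2(r-1)/(r+1)}$. The exponent stays below $2$ for all $m$ and $p$, whereas the componentwise order needs $\eps^{-(r-1)}$ objectives. Both finiteness hypotheses matter. For the Lorentz cone, the exponent grows linearly with $m$ already for $p=2$. Without a bound on $p$, the order is $\eps^{-(m-1)}$ for every cone.

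\medskip
\noindent\textbf{Keywords} Set optimization, Vector optimization, Vectorization, Regularity, Kolmogorov widths.

\smallskip
\noindent\textbf{Mathematics Subject Classifications} 49J53, 90C29, 90C47, 41A46.
\end{abstract}

\section{Introduction}

In set optimization, each decision is evaluated by a set of vectors. Under the set approach, two decisions are compared through a preorder on sets; see \cite{KTZ}. Objectives of the form $F(x)=\{f^1(x),\ldots,f^p(x)\}$ describe vector optimization with finitely many scenarios \cite{Ide}. Since vector optimization has a well-developed algorithmic theory, much effort has gone into converting set problems into vector problems. The known conversions fall into four groups.

\begin{itemize}
\item \emph{Vectorization by Function-Valued Objectives} \cite{Jahn,Karaman}: Jahn represents the order of convex images by infinitely many scalar functions. Karaman et al.\ treat nonconvex images by means of the Gerstewitz function.

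\item \emph{Images of a Special Form} \cite{EG,GTV}: For certain families of convex images, such as boxes, finitely many scalar functions suffice.

\item \emph{Additional Variables} \cite{EQR}: Eichfelder et al.\ minimize $(y^1,\ldots,y^k)$ subject to $y^i\in F(x)$. For images of bounded finite cardinality, this recovers the weakly minimal solutions. However, the set-valued mapping remains in the constraints, where it amounts to a discrete choice.

\item \emph{Pointwise Vectorization} \cite{BQT}: Bouza et al.\ attach to each point a family of vector problems that decides the local weak minimality of that point. This construction underlies their steepest descent method and the later Newton \cite{Newton} and conjugate gradient methods \cite{Kumar,GRPY,HZ}. The vector problem may change from one iterate to the next.
\end{itemize}

In this paper, we ask whether one fixed finite-dimensional vector problem, in the original variables, can do the work of the set problem. Our motivations are the following.

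\begin{itemize}
\item Ghosh et al.\ \cite[Section 2.1]{GRPY} explain that the construction of \cite{BQT} does not lead to a fixed collection of vector problems. For the same reason, their method needs a restart that is unnecessary in vector optimization \cite[Remark 4.1]{GRPY}. This does not tell us whether another construction could succeed.

\item The convergence results in \cite{BQT,Newton,Kumar} assume a regularity condition, and avoiding it is a main aim of \cite{GRPY,HZ}. It is natural to ask whether this condition belongs to the proofs or to the problem.

\item Wolfe line searches and conjugate gradient methods, first developed for finitely generated cones \cite{LP18}, have been extended to general cones \cite{GRPY,LP26}. Hence the cone of a replacement problem is at our disposal. A general cone imposes infinitely many inequalities in a fixed dimension, so counting scalar inequalities, as in the theory of order dimension \cite{DM}, cannot settle the question.
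\end{itemize}

We obtain two answers. First, under a rank condition, \emph{the set problem is locally a vector problem exactly at its regular points} (Theorem \ref{thm:exact}). The necessity of regularity holds for all finite dimensions and all convex cones. Second, we estimate the least dimension of a vector problem that reproduces the weakly minimal solutions, on every feasible set, up to an error $\eps$. Let $K\subset\R^m$ be the original cone and $r=\min\{m,p\}\ge2$. For images in the unit ball, Theorems \ref{thm:lower} and \ref{thm:upper}--\ref{thm:infinite} give the following orders as $\eps\to0$.

\begin{center}
\begin{tabular}{llll}
\toprule
Cardinality & Cone $K$ & Order of the vector problem & Least dimension\\
\midrule
at most $p$ & finitely generated & componentwise & $\asymp\eps^{-(r-1)}$\\
at most $p$ & finitely generated & any cone & $\asymp\eps^{-2(r-1)/(r+1)}$\\
at most $p$ & Lorentz, $m\ge3$ & any cone & $\gtrsim\eps^{-\max\{(m+2)/6,\,(m-1)/3\}}$\\
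unbounded & arbitrary & any cone & $\asymp\eps^{-(m-1)}$\\
\bottomrule
\end{tabular}
\end{center}

To our knowledge, neither the necessity of regularity nor these dimension bounds were known. The sufficiency of regularity is a short consequence of the local analysis in \cite{BQT}. The quantitative proofs use the rank estimate for perturbed identity matrices \cite{Alon} and the theory of Kolmogorov widths \cite{Kashin,CP}.

The paper is organized as follows. Section \ref{sec:prelim} fixes the notation and defines vectorizations. Section \ref{sec:exact} relates exact vectorization to regularity. Section \ref{sec:lower} proves a lower bound that is valid for every cone, and Section \ref{sec:special} treats three special classes of problems. Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries and terminologies}\label{sec:prelim}

We write $[p]=\{1,\ldots,p\}$. The nonnegative orthant of $\R^N$ is $\R^{N+}$, the all-ones vector is $\one$, and the closed Euclidean unit ball is $\B$. For $t\in\R$, put $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide positive constants that depend only on the data $K$, $e$ and $p$ below. Estimates involving $\eps$ are asserted for all sufficiently small $\eps>0$.

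\begin{framed}
\begin{assumption}
Throughout, $m,p\ge2$, the cone $K\subset\R^m$ is closed, convex, pointed and solid, and $e\in\mathrm{int}(K)$. The objective is $F(x)=\{f^1(x),\ldots,f^p(x)\}$, where each $f^i:\R^n\to\R^m$ is continuously differentiable.
\end{assumption}
\end{framed}

If $m=1$ or $p=1$, the problem is already a scalar or a vector problem. We say that $y$ \emph{dominates} $z$, written $y\preceq_Kz$, if $z-y\in K$, and that it does so \emph{strictly} if $z-y\in\mathrm{int}(K)$. For a finite set $A$, the set $\mathrm{Min}(A,K)$ consists of the elements dominated by no other element, and $\mathrm{WMin}(A,K)$ of those strictly dominated by no element. We have $A+K=\mathrm{Min}(A,K)+K$. The lower set less relations are
\[
A\preceq^\ell B\iff B\subseteq A+K,\qquad
A\prec^\ell B\iff B\subseteq A+\mathrm{int}(K).
\]
Both depend only on $A+K$ and $B+K$.

Let $K^*$ be the dual cone, and let $C=\{w\in K^*\mid w^\top e=1\}$, which is compact. The Gerstewitz function is
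\begin{equation}\label{eq:psi}
\psi_e(y):=\min\{t\in\R\mid te\in y+K\}=\max_{w\in C}w^\top y .
\end{equation}
It is sublinear and Lipschitz continuous, and $\psi_e(y+te)=\psi_e(y)+t$. Moreover, $\{\psi_e\le0\}=-K$ and $\{\psi_e<0\}=-\mathrm{int}(K)$; see \cite{KTZ}. Its extension to nonempty finite sets \cite{HR} is
\[
\rho(A,B):=\max_{b\in B}\min_{a\in A}\psi_e(a-b).
\]
Thus $\rho(A,B)\le t$ if and only if $A\preceq^\ell B+te$, and $\rho(A,B)<t$ if and only if $A\prec^\ell B+te$. The function $\rho$ satisfies the triangle inequality, $\rho(A,A)=0$, and $\rho(A,B)\le0$ whenever $B\subseteq A$.

We record three tools.

\begin{lemma}\label{lem:span}
Let $\mathcal D$ be the set of points $v$ with $\psi_e(v)=0$ at which $\psi_e$ is differentiable. For every $\eta>0$, the vectors $\nabla\psi_e(v)$ with $v\in\mathcal D\cap\eta\B$ span $\R^m$.
\end{lemma}

\begin{proof}
The convex function $\psi_e$ is differentiable on a dense set. At each point $v$ of that set, $\nabla\psi_e(v)\in C$ and $\psi_e(v)=\nabla\psi_e(v)^\top v$. If $y$ is orthogonal to all these gradients, then letting $v\to\pm y$ gives $\psi_e(\pm y)=0$. Hence $y\in K\cap(-K)=\{0\}$. Finally, the gradient does not change when $v$ is replaced by $t(v-\psi_e(v)e)$ with $t>0$.
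\end{proof}

\begin{lemma}\label{lem:open}
Let $\Phi$ be a map between Euclidean spaces that is continuous near $0$, satisfies $\Phi(0)=0$, and has a surjective derivative at $0$. Then $\Phi$ maps every neighbourhood of $0$ onto a neighbourhood of $0$.
\end{lemma}

\begin{proof}
Let $J$ be a right inverse of the derivative. For small $\delta>0$ and $\|z\|\le\delta/2$, the map $y\mapsto y-\Phi(Jy)+z$ sends $\delta\B$ into itself. By Brouwer's theorem it has a fixed point $y$, and then $\Phi(Jy)=z$.
\end{proof}

The third tool is the inequality of Carl and Pajor for Gelfand numbers of operators from $\ell_1^M$ into a Hilbert space. We state it in its dual form.

\begin{lemma}[\cite{CP}]\label{lem:CP}
There is an absolute constant $c$ with the following property. Let $T$ be a bounded linear operator from a real Hilbert space into $(\R^M,\|\cdot\|_\infty)$, and let $k\in\mathbb N$. Then there is a subspace $E\subseteq\R^M$ with $\dim E\le k$ such that
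\[
\mathrm{dist}_\infty(Tu,E)\le c\,\sqrt{\frac{\log(1+M/k)}{k}}\;\|T\|\,\|u\|\quad\text{for all }u.
\]
\end{lemma}

\subsection{Regularity and vectorizations}

Put $I_W(x)=\{i\in[p]\mid f^i(x)\in\mathrm{WMin}(F(x),K)\}$ and $\omega(x)=|\mathrm{Min}(F(x),K)|$.

\begin{definition}[\cite{BQT}]
A point $\bar x$ is \emph{regular} if $\mathrm{Min}(F(\bar x),K)=\mathrm{WMin}(F(\bar x),K)$ and $\omega$ is constant near $\bar x$.
\end{definition}

In the next definition, a convex cone is any set that is closed under addition and under multiplication by positive scalars. It need not be closed or pointed, and it need not contain $0$.

\begin{definition}\label{def:exact}
An \emph{exact vectorization} of $F$ on $U\subseteq\R^n$ consists of an arbitrary function $g:U\to\R^N$, with $N$ finite, and a convex cone $Q\subseteq\R^N$ such that, for all $x,y\in U$,
\begin{equation}\label{eq:exact}
F(x)\prec^\ell F(y)\ \Longrightarrow\ g(y)-g(x)\in Q\ \Longrightarrow\ F(x)\preceq^\ell F(y).
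\end{equation}
\end{definition}

This requirement is deliberately weak. It holds if $(g,Q)$ reproduces the relation $\preceq^\ell$. It also holds if a vector problem has the same weakly minimal solutions as the set problem on every subset of $U$. To see this, consider two-point subsets and let $Q$ be the interior of the ordering cone.

We turn to approximate vectorizations. Let $\A_p$ be the family of nonempty subsets of $\B\subset\R^m$ with at most $p$ elements, and let $\A_\infty=\bigcup_p\A_p$. Consider an arbitrary map $V:\A_p\to\R^N$, a closed, convex, pointed and solid cone $Q\subset\R^N$, and $q\in\mathrm{int}(Q)$. Let $\mathcal X\subseteq\A_p$ and $\delta\ge0$. As in \cite{EQR}, a member $B$ of $\mathcal X$ is \emph{$\delta$-weakly minimal for the set problem} if no $A\in\mathcal X$ satisfies $A\prec^\ell B-\delta e$. It is \emph{$\delta$-weakly minimal for the vector problem} if no $A\in\mathcal X$ satisfies $V(B)-\delta q-V(A)\in\mathrm{int}(Q)$.

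\begin{definition}\label{def:approx}
The triple $(V,Q,q)$ is an \emph{$\eps$-vectorization} of $\A_p$ if, for every $\mathcal X\subseteq\A_p$ and every $\delta\ge0$, each member that is $\delta$-weakly minimal for one of the two problems is $(\delta+\eps)$-weakly minimal for the other. We denote by $N_p(\eps)$ the least dimension $N$ of an $\eps$-vectorization, and by $G_p(\eps)$ the least dimension under the restriction $Q=\R^{N+}$.
\end{definition}

Let $\psi_q$ be the Gerstewitz function of $(Q,q)$. A member $B$ is $\delta$-weakly minimal for the set problem exactly when $\delta\ge\sup_{A\in\mathcal X}\rho(A,B)^-$, and similarly for the vector problem. By taking $\mathcal X=\{A,B\}$, we see that Definition \ref{def:approx} is equivalent to
\begin{equation}\label{eq:weak}
\bigl|\psi_q(V(A)-V(B))^--\rho(A,B)^-\bigr|\le\eps\quad\text{for all }A,B\in\A_p .
\end{equation}
Our lower bounds use only \eqref{eq:weak}. Our constructions satisfy, for all pairs, the stronger inequality
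\begin{equation}\label{eq:strong}
\bigl|\psi_q(V(A)-V(B))-\rho(A,B)\bigr|\le\eps .
\end{equation}

\begin{remark}
An $\eps$-vectorization gives the vector objective $V\circ F$ for every $F$ with images in $\B$. Conversely, the mapping $F(x^1,\ldots,x^p)=\{x^1,\ldots,x^p\}$ on $\B^p$ takes every value in $\A_p$. Hence the lower bounds apply to this single problem with linear $f^i$, even if the vector objective is designed for it alone.
\end{remark}

\section{Exact vectorization and regular points}\label{sec:exact}

The obstruction to exact vectorization is two-dimensional. Roughly, a finite-dimensional space cannot contain, for every point of a square, a monotone function whose level set has a right-angled corner at that point. For $y,z\in\R^2$, the inequalities $y<z$ and $y\ge z$ are understood in both coordinates. Thus $y\not\ge z$ means that $y_1<z_1$ or $y_2<z_2$.

\begin{lemma}\label{lem:corner}
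Let $S\subset\R^2$ be an open square with sides parallel to the axes, and let $Q\subseteq\R^N$ be a convex cone. There are no functions $\alpha,\beta:S\to\R^N$ such that, for all $y,z\in S$,
\begin{enumerate}
\item[(a)] $y<z$ implies $\alpha(z)-\alpha(y)\in Q$,
\item[(b)] $y\not\ge z$ implies $\beta(z)-\alpha(y)\in Q$, and
\item[(c)] $y>z$ implies $\beta(z)-\alpha(y)\notin Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume that such functions exist. We proceed in three steps.

\medskip\noindent
Step 1: \emph{We arrange that no nonzero scalarization of $\alpha$ is locally constant.}
Replace $S$ by an open subsquare for which $E:=\mathrm{span}(\alpha(S)-\alpha(S))$ has the least possible dimension. Every smaller square then gives the same space $E$. After subtracting one constant vector from both $\alpha$ and $\beta$, we have $\alpha(S)\subseteq E$. Moreover,
\begin{equation}\label{eq:ucp}
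\text{if } w\in E\setminus\{0\},\text{ then }w^\top\alpha\text{ is constant on no nonempty open subset of }S.
\end{equation}

\noindent
Step 2: \emph{For each $z\in S$, there is a unit vector $w_z\in E$ such that $h_z:=w_z^\top\alpha$ satisfies}
\begin{equation}\label{eq:hz}
h_z(y)\le h_z(y')\ \text{ if }y<y',\qquad\qquad h_z(y)\le h_z(z)\ \text{ if }y\not\ge z .
\end{equation}
Take $b\in S$ with $b<z$. Put $Q_0=(Q\cap E)\cup\{0\}$ and
\[
D=\mathrm{conv}\{\alpha(y)\mid y\in S,\ y\not\ge b\}-Q_0 .
\]
This is a nonempty convex subset of $E$. By (b), $\beta(b)-D\subseteq Q$, so (c) gives $\alpha(z)\notin D$. Therefore, there is a unit vector $w\in E$ with $w^\top v\le w^\top\alpha(z)$ for all $v\in D$. Since $Q_0$ is a cone, $w$ is nonnegative on $Q_0$. By (a), the function $w^\top\alpha$ has the first property in \eqref{eq:hz}. It has the second for all $y\not\ge b$. Now let $b\to z$, and let $w_z$ be a limit point of the vectors $w$. Any $y\not\ge z$ satisfies $y\not\ge b$ once $b$ is close to $z$, so \eqref{eq:hz} follows.

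\medskip\noindent
Step 3: \emph{We find $N+1$ linearly independent vectors in $\R^N$.}
All the functions $h_z$ lie in the span of finitely many of them. Each is nondecreasing along every line with direction $\one=(1,1)$. Hence, on each such line, all the $h_z$ are continuous along the line outside one countable set. Choose $s<s'$ and $t_0<\cdots<t_{N+1}$ so that the points $z_j=(s,t_j)$ and $z_j'=(s',t_j)$ belong to $S$. After a small common translation along $\one$, all these finitely many points are such continuity points.

Fix $j\in[N+1]$, and write $h=h_{z_j}$. Let $y$ be $z_j'$ or one of the points $z_l$ with $l\ge j$. For small $\delta>0$, we have $y-\delta\one\not\ge z_j$ and $y+\delta\one>z_j$. Thus
\[
h(y-\delta\one)\le h(z_j)\le h(y+\delta\one),
\]
and letting $\delta\to0$ gives $h(y)=h(z_j)$. If also $h(z_{j-1})=h(z_j)$, then monotonicity would make $h$ constant on the open rectangle $\{y\mid z_{j-1}<y<z_j'\}$, contrary to \eqref{eq:ucp}. Consequently, the number
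\[
w_{z_j}^\top\bigl(\alpha(z_l)-\alpha(z_{l-1})\bigr),\qquad j,l\in[N+1],
\]
vanishes for $l>j$ and is nonzero for $l=j$. These numbers form a nonsingular triangular matrix. So $w_{z_1},\ldots,w_{z_{N+1}}$ are linearly independent, which is impossible.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $\bar x\in\R^n$.
\begin{enumerate}
\item[(i)] If $\bar x$ is regular, then $F$ has an exact vectorization on a neighbourhood of $\bar x$, with $Q=K^{\omega(\bar x)}$.
\item[(ii)] Suppose that the derivative of $(f^i)_{i\in I_W(\bar x)}$ at $\bar x$ is surjective. If $\bar x$ is not regular, then $F$ has no exact vectorization on any neighbourhood of $\bar x$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $I=I_W(\bar x)$. Each $f^i(\bar x)$ with $i\notin I$ is strictly dominated by a minimal element, and strict domination persists under small perturbations. Hence
\begin{equation}\label{eq:local}
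F(x)+K=\{f^i(x)\mid i\in I\}+K\quad\text{for all $x$ near }\bar x .
\end{equation}

(i) We argue as in \cite[Lemma 4.2]{BQT}. Group the indices in $I$ according to the value $f^i(\bar x)$. By regularity, there are $\omega(\bar x)$ groups, and their values are pairwise incomparable. Since $K$ is closed, $f^i(x)$ and $f^j(y)$ are incomparable whenever $x,y$ are near $\bar x$ and $i,j$ belong to different groups. By \eqref{eq:local}, $\mathrm{Min}(F(x),K)$ is then the disjoint union of the sets of minimal values of the groups. As $\omega$ is constant near $\bar x$, the $l$-th group has exactly one minimal value $g_l(x)$. Therefore, $F(x)\preceq^\ell F(y)$ if and only if $g_l(x)\preceq_Kg_l(y)$ for every $l$. This gives \eqref{eq:exact}.

\medskip
(ii) If the vectors $f^i(\bar x)$, $i\in I$, were pairwise incomparable, then $\bar x$ would be regular by \eqref{eq:local}. So, after relabelling, $1,2\in I$ and $f^2(\bar x)-f^1(\bar x)\in K$. This difference is not in $\mathrm{int}(K)$ because $2\in I$. As $m\ge2$, it lies on the ray spanned by a nonzero boundary point $k_2$ of $K$.

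The plane spanned by $k_2$ and $e$ meets $K$ in a pointed two-dimensional cone. The relative interior of this cone is the intersection of the plane with $\mathrm{int}(K)$. One of its extreme rays is spanned by $k_2$. Let $k_1$ span the other, and scale both so that $e=k_1+k_2$. Write
\[
\langle s,t\rangle:=f^1(\bar x)+sk_1+tk_2 .
\]
Among these points, domination and strict domination are coordinatewise. Also, $f^2(\bar x)=\langle0,\tau\rangle$ for some $\tau\ge0$.

Let $Z=\{f^i(\bar x)\mid i\in I\setminus\{1,2\}\}$, which may be empty. For $\eta>0$ and $z=(s,t)\in S:=(0,\eta)^2$, define
\begin{align*}
A(z)&=\{\langle s,\;s+t-2\eta\rangle,\ \langle s+t-2\eta,\;\tau+t\rangle\}\cup\bigl(Z+(s+t+2\eta)e\bigr),\\
B(z)&=\{\langle\eta,0\rangle,\ \langle s,\;\tau+t\rangle\}\cup(Z+4\eta e).
\end{align*}
For $y,z\in S$ with $z=(s,t)$, these sets have three properties.
\begin{enumerate}
\item[(a)] If $y<z$, then $A(y)\prec^\ell A(z)$, since each listed point increases strictly.

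\item[(b)] If $y\not\ge z$, then $A(y)\prec^\ell B(z)$. Indeed, $y_1<\eta$ and $y_1+y_2<2\eta$. So the first point of $A(y)$ strictly dominates $\langle\eta,0\rangle$, and the points of $Z+4\eta e$ are strictly dominated as well. The remaining point $\langle s,\tau+t\rangle$ is strictly dominated by the first point of $A(y)$ if $y_1<s$, and by the second if $y_2<t$.

\item[(c)] If $y>z$, then $A(y)\not\preceq^\ell B(z)$. Indeed, neither of the first two points of $A(y)$ dominates $\langle s,\tau+t\rangle$. If another point did, then some $v\in Z$ would satisfy
\[
v+2\eta e\preceq_K\langle s,\tau+t\rangle\preceq_Kf^2(\bar x)+\eta e .
\]
Then $v$ would strictly dominate $f^2(\bar x)$, contrary to $2\in I$.
\end{enumerate}

Suppose that $(g,Q)$ is an exact vectorization on a neighbourhood $U$ of $\bar x$. Shrink $U$ so that \eqref{eq:local} holds on it. The points listed in $A(z)$ and in $B(z)$ are perturbations of size $O(\eta)$ of the points $f^i(\bar x)$, $i\in I$. By the rank condition and Lemma \ref{lem:open}, if $\eta$ is small, then for each $z\in S$ there are $x_z,x_z'\in U$ with
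\[
F(x_z)+K=A(z)+K\quad\text{and}\quad F(x_z')+K=B(z)+K .
\]
By \eqref{eq:exact}, the functions $\alpha(z)=g(x_z)$ and $\beta(z)=g(x_z')$ have the three properties excluded by Lemma \ref{lem:corner}.
\end{proof}

\section{A general lower bound for approximate vectorization}\label{sec:lower}

In this section, $K$ is not assumed to be finitely generated. Fix an $\eps$-vectorization $(V,Q,q)$ of $\A_p$ in dimension $N$. Let $H$ be the space of real functions on $\A_p$ spanned by the constants and the components of $V$. Thus $\dim H\le N+1$.

\subsection{Functions forced by a vectorization}

Although $V$ and $Q$ are arbitrary, the space $H$ must nearly contain certain explicit functions. Choose $t_0,\eta_0\in(0,1)$, depending only on $K$ and $e$, so that
\[
A\pm t_0e\subset\B\quad\text{and}\quad|\rho(A,B)|\le t_0/2
\]
for all nonempty finite $A,B\subset\eta_0\B$. We assume that $\eps<t_0/2$. The first lemma also holds for $p=\infty$.

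\begin{lemma}\label{lem:sandwich}
Let $A_0,B_0\in\A_p$ be contained in $\eta_0\B$. There is $h\in H$ such that, for every $A\in\A_p$ contained in $\eta_0\B$,
\[
\rho(A_0,B_0)-\rho(A_0,A)-2\eps\le h(A)\le\rho(A,B_0)+\eps .
\]
If $Q=\R^{N+}$, then $h$ can be taken to be $V_l/q_l$ plus a constant, for some $l\in[N]$.
\end{lemma}

\begin{proof}
By \eqref{eq:weak}, inequality \eqref{eq:strong} holds for every pair with $\rho<-\eps$. Put $A_1=A_0-t_0e$ and $B_1=B_0+t_0e$. The pairs $(A_1,B_1)$, $(A_1,A)$ and $(A,B_1)$ all have $\rho\le-t_0/2<-\eps$.

Apply \eqref{eq:psi} to $(Q,q)$. It gives $w\in Q^*$ with $w^\top q=1$ and
\[
w^\top(V(A_1)-V(B_1))=\psi_q(V(A_1)-V(B_1)).
\]
For the orthant, $w$ can be chosen on a coordinate axis. Define $h(A)=w^\top(V(A)-V(B_1))+t_0$. Then $h(A)\le\rho(A,B_1)+\eps+t_0=\rho(A,B_0)+\eps$. Also,
\begin{align*}
h(A)&=w^\top(V(A_1)-V(B_1))-w^\top(V(A_1)-V(A))+t_0\\
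&\ge(\rho(A_0,B_0)-2t_0-\eps)-(\rho(A_0,A)-t_0+\eps)+t_0,
\end{align*}
which is the lower bound.
\end{proof}

\begin{lemma}\label{lem:forced}
There is $\eta>0$, depending only on $K$ and $e$, with the following property. Let $k\le p$ and $b,v_1,\ldots,v_k\in\eta\B$, and put $u_i=v_i-b$. Then there is $h\in H$, of the form given by Lemma \ref{lem:sandwich}, such that
\[
\Bigl|h\bigl(\{v_i+y_i+\sigma_ie\}_{i\in[k]}\bigr)-\min_{i\in[k]}\bigl(\sigma_i+\psi_e(u_i+y_i)\bigr)\Bigr|\le2\eps+\max_{i\in[k]}D_i
\]
whenever $\|y_i\|\le\eta$ and $|\sigma_i|\le\eta$. Here $D_i:=\psi_e(u_i+y_i)+\psi_e(u_i-y_i)-2\psi_e(u_i)\ge0$.
\end{lemma}

\begin{proof}
Put $a_i=v_i+y_i+\sigma_ie$ and $a_i^0=b+2u_i-2\psi_e(u_i)e$. Let $A=\{a_i\}_{i\in[k]}$, $A_0=\{a_i^0\}_{i\in[k]}$ and $B_0=\{b\}$. For small $\eta$, these sets lie in $\eta_0\B$. The sets $A_0$ and $B_0$ do not depend on the $y_i$ or the $\sigma_i$, and the minimum in the statement equals $\rho(A,B_0)$.

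Since $\psi_e(a_i^0-b)=0$ for all $i$, we have $\rho(A_0,B_0)=0$. Moreover,
\[
\psi_e(a_i^0-a_i)=\psi_e(u_i-y_i)-2\psi_e(u_i)-\sigma_i=D_i-\psi_e(a_i-b).
\]
Hence $\rho(A_0,A)\le\max_iD_i-\rho(A,B_0)$, and Lemma \ref{lem:sandwich} gives the result.
\end{proof}

\subsection{Dimension analysis}

\begin{theorem}\label{thm:lower}
Let $r=\min\{m,p\}$. For every cone $K$,
\[
N_p(\eps)\gtrsim\eps^{-2(r-1)/(r+1)}\qquad\text{and}\qquad G_p(\eps)\gtrsim\eps^{-(r-1)} .
\]
\end{theorem}

\begin{proof}
Let $\eta$ be as in Lemma \ref{lem:forced}. By Lemma \ref{lem:span}, there are $v_1,\ldots,v_r\in\mathcal D\cap\eta\B$ at which the gradients of $\psi_e$ are linearly independent. By Lemma \ref{lem:open}, the image of $\eta\B$ under $b\mapsto(\psi_e(v_i-b))_{i\in[r]}$ contains a cube $[-c_0,c_0]^r$ with $0<c_0\le\eta$.

Let $M\in\mathbb N$ and $\delta=c_0/M$. For $x\in\{0,\ldots,M\}^r$, put $A_x=\{v_i+\delta x_ie\}_{i\in[r]}$. For $z$ in the same grid, choose $b\in\eta\B$ with $\psi_e(v_i-b)=-\delta z_i$ for all $i$. Lemma \ref{lem:forced}, with all $y_i=0$, gives $h_z\in H$ such that
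\begin{equation}\label{eq:min}
\bigl|h_z(A_x)-\delta\min_i(x_i-z_i)\bigr|\le2\eps\quad\text{for all }x.
\end{equation}

Let $\Delta=\Delta_1\cdots\Delta_r$, where $\Delta_i$ is the forward difference in $x_i$ with step one. Write $[\,\cdot\,]_{01}$ for the indicator of a statement. For integers $y_i\ge-M$,
\[
\min_iy_i=-M+\sum_{t\in\mathbb Z,\ t>-M}\ \prod_{i=1}^r[\,t\le y_i\,]_{01}.
\]
The forward difference of $[\,t\le y_i\,]_{01}$ is $[\,t=y_i+1\,]_{01}$. Therefore, $\Delta\min_i(x_i-z_i)$ equals $1$ if all the numbers $x_i-z_i$ coincide, and equals $0$ otherwise.

Now let $x$ and $z$ range over $\{0,\ldots,M-1\}^{r-1}\times\{0\}$, a set of size $\nu=M^{r-1}$. Define the $\nu\times\nu$ matrix $T$ by $T_{zx}=\delta^{-1}\Delta h_z(A_x)$. Since $\Delta$ annihilates constants, $\mathrm{rank}\,T\le N$. By \eqref{eq:min}, every entry of $T$ differs from that of the identity matrix by at most
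\[
\gamma:=2^{r+1}\eps M/c_0 .
\]

Choose the largest $M$ with $\nu\gamma^2\le1$. Then $M\asymp\eps^{-2/(r+1)}$, and $\gamma\le1/3$ for small $\eps$. The standard trace estimate (see \cite{Alon}), which follows from the Cauchy--Schwarz inequality for the singular values, gives
\[
N\ge\frac{(\mathrm{tr}\,T)^2}{\sum_{z,x}T_{zx}^2}\ge\frac{(2\nu/3)^2}{2\nu+\nu^2\gamma^2}\ge\frac{4\nu}{27}\gtrsim\eps^{-2(r-1)/(r+1)} .
\]

If $Q=\R^{N+}$, choose instead the largest $M$ with $\gamma\le1/3$, so that $M\asymp\eps^{-1}$. The rows of $T$ are pairwise distinct. Each row is determined by the index $l\in[N]$ in Lemma \ref{lem:sandwich}. Hence $N\ge\nu\gtrsim\eps^{-(r-1)}$.
\end{proof}

\section{Three special classes of problems}\label{sec:special}

We first show that Theorem \ref{thm:lower} is sharp for finitely generated cones. We then show that more dimensions can be needed when the cone is curved or the cardinality is unbounded.

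The upper bounds start from the usual description of a set by Gerstewitz values. Put $d=m-1$, and identify $e^\perp$ isometrically with $\R^d$. For $A\in\A_\infty$, define
\[
\phi_A(y):=\rho(A,\{y\})=\min_{a\in A}\psi_e(a-y),\qquad y\in e^\perp .
\]
On $[-1,1]^d$, these functions are uniformly bounded and uniformly Lipschitz continuous.

For every $y\in\R^m$, the triangle inequality gives $\rho(A,\{y\})-\rho(B,\{y\})\le\rho(A,B)$. Equality holds when $y$ is a point of $B$ that attains the maximum in $\rho(A,B)$. The left side does not change when $y$ moves along $e$, so equality also holds at the orthogonal projection of that point onto $e^\perp$. Thus $\rho(A,B)=\max_{[-1,1]^d}(\phi_A-\phi_B)$. Consequently, there is a grid $X\subset[-1,1]^d$ such that
\begin{equation}\label{eq:net}
|X|\lesssim\eps^{-d}\quad\text{and}\quad\Bigl|\max_X(\phi_A-\phi_B)-\rho(A,B)\Bigr|\le\frac\eps2\quad\text{for all }A,B\in\A_\infty .
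\end{equation}
Taking $V(A)=\phi_A|_X$ and $q=\one$, we obtain for every $K$ that
\begin{equation}\label{eq:trivial}
N_p(\eps)\le G_p(\eps)\le G_\infty(\eps)\lesssim\eps^{-(m-1)} .
\end{equation}

\subsection{Finitely generated cones}

The idea is to approximate all the functions $\phi_A$ by one subspace of small dimension, and to order that subspace by its nonnegative elements. Finite generation and finite cardinality enter through the next lemma.

\begin{lemma}\label{lem:fourier}
Let $K$ be finitely generated, and put $\theta=(d+\frac12)/(d+1)$. There are a constant $c_1$ and an even function $\mu:\mathbb Z^d\to(0,\infty)$ satisfying
\begin{equation}\label{eq:mu}
\sum_{R\le\|\xi\|<2R}\mu(\xi)^\theta\lesssim R^{-1/2}\quad\text{for all }R\ge1,
\end{equation}
with the following property. For every $A\in\A_p$, the function $\phi_A+c_1$ agrees on $[-1,1]^d$ with a continuous $2\pi$-periodic function $u_A$ whose Fourier coefficients satisfy $|\widehat{u_A}(\xi)|\le\mu(\xi)$.
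\end{lemma}

\begin{proof}
Let $c_1>0$ bound all the functions $|\phi_A|$ on $[-1,1]^d$. On $[-\pi,\pi]^d$, define
\[
u_A(y)=\max\bigl\{0,\ \min\{\phi_A(y)+c_1,\ 2c_1(2-\|y\|_\infty)\}\bigr\}.
\]
This function equals $\phi_A+c_1$ on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. We extend it periodically.

The set $C$ in \eqref{eq:psi} is a polytope. Hence $u_A$ is built by maxima and minima from $O(1)$ affine functions, whose gradients belong to a finite set independent of $A$. Cut $[-\pi,\pi]^d$ by the hyperplanes on which two of these functions with different gradients agree. We obtain $O(1)$ polytopes, and $u_A$ is affine on each of them. Their facet normals belong to a finite set independent of $A$. So the direction spaces of all their faces belong to a finite family $\mathcal L$ of subspaces, also independent of $A$.

For a $j$-dimensional face $\Gamma$ with direction space $L$, let $I_\Gamma$ be the integral of $\exp(-\iu\xi^\top y)$ over $\Gamma$. Write $\pi_L$ for the orthogonal projection onto $L$. We claim that
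\begin{equation}\label{eq:flag}
|I_\Gamma|\lesssim\sum_{L_1\subset\cdots\subset L_j=L}\ \prod_{l=1}^j\bigl(1+\|\pi_{L_l}\xi\|\bigr)^{-1},
\end{equation}
where the sum is over chains with $L_l\in\mathcal L$ and $\dim L_l=l$. For $j=0$, the claim reads $|I_\Gamma|\lesssim1$, which is clear. Let $j\ge1$. If $\|\pi_L\xi\|\le1$, then every factor is at least $1/2$, and the claim follows from the bound on the volume of $\Gamma$. Otherwise, the divergence theorem on $\Gamma$ gives
\[
\|\pi_L\xi\|\,|I_\Gamma|\le\sum_{\Gamma'\text{ a facet of }\Gamma}|I_{\Gamma'}|,
\]
and the claim follows by induction.

For each complete chain $L_1\subset\cdots\subset L_d$, fix an orthonormal basis $(o_1,\ldots,o_d)$ with $o_l\in L_l$. The gradient of $u_A$ is bounded and is constant on each polytope, and its Fourier coefficient is $\iu\xi\,\widehat{u_A}(\xi)$. Also, $|\widehat{u_A}(0)|\lesssim1$. By \eqref{eq:flag}, for a sufficiently large constant $c_2$,
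\[
|\widehat{u_A}(\xi)|\le\mu(\xi):=\frac{c_2}{1+\|\xi\|}\sum_{(o_l)}\ \prod_{l=1}^d\bigl(1+|o_l^\top\xi|\bigr)^{-1}.
\]
Each factor varies by a bounded ratio on a unit cube, so sums can be compared with integrals. Since $\theta<1$, the left side of \eqref{eq:mu} is at most a constant multiple of
\[
R^{-\theta}\Bigl(\int_0^{2R+d}(1+t)^{-\theta}\,dt\Bigr)^d\lesssim R^{-\theta+d(1-\theta)}=R^{-1/2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Let $K$ be finitely generated and $r=\min\{m,p\}$. Then
\[
N_p(\eps)\asymp\eps^{-2(r-1)/(r+1)}\qquad\text{and}\qquad G_p(\eps)\asymp\eps^{-(r-1)} .
\]
Both orders are attained by vectorizations that satisfy \eqref{eq:strong} for all $A,B\in\A_p$.
\end{theorem}

\begin{proof}
The lower bounds are given by Theorem \ref{thm:lower}. We prove the upper bounds in three steps. The first distributes the available dimension among dyadic frequency blocks, as is customary in the theory of widths \cite{Kashin}.

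\medskip\noindent
Step 1: \emph{For each integer $R\ge2$, there is a space of bounded real functions on $\R^d$, of dimension $O(R^d)$, that approximates every $u_A$ uniformly within $O(R^{-1-d/2})$.}
Split $\mathbb Z^d$ into the symmetric sets
\begin{align*}
\Lambda_*&=\{\xi\mid\|\xi\|<R\ \text{ or }\ \mu(\xi)\ge R^{-(d+1)}\},\\
\Lambda_l&=\{\xi\notin\Lambda_*\mid2^lR\le\|\xi\|<2^{l+1}R\},\qquad l=0,1,\ldots.
\end{align*}
We have $(d+1)\theta=d+\frac12$ and $(d+1)(1-\theta)=\frac12$. Therefore, \eqref{eq:mu} gives
\begin{align*}
|\Lambda_*|&\lesssim R^d+R^{d+1/2}\sum_{\|\xi\|\ge R}\mu(\xi)^\theta\lesssim R^d,\\
s_l:=\sum_{\xi\in\Lambda_l}\mu(\xi)&\le R^{-1/2}\sum_{\xi\in\Lambda_l}\mu(\xi)^\theta\lesssim R^{-1}2^{-l/2}.
\end{align*}
In particular, the Fourier series of $u_A$ converges absolutely. Write $u_A=u_{A,*}+\sum_lu_{A,l}$ according to this splitting.

We include in our space all real trigonometric polynomials with frequencies in $\Lambda_*$, so that $u_{A,*}$ is reproduced exactly. We discard the blocks with $l>l_*:=\lceil d\log_2R\rceil$. This causes an error of at most $\sum_{l>l_*}s_l\lesssim R^{-1-d/2}$.

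Let $l\le l_*$, and let $\mathcal T_l$ be the space of real trigonometric polynomials with frequencies in $\Lambda_l$. Give it the Hilbert norm defined by $|u|_l^2=\sum_{\xi\in\Lambda_l}|\widehat u(\xi)|^2/\mu(\xi)$. By Lemma \ref{lem:fourier} and the Cauchy--Schwarz inequality,
\[
|u_{A,l}|_l\le\sqrt{s_l},\qquad\text{and}\qquad\|u\|_\infty\le\sqrt{s_l}\,|u|_l\quad\text{for }u\in\mathcal T_l .
\]
By Bernstein's inequality, there is a grid of $M_l\lesssim(2^lR)^d$ points whose sampling operator $T_l:\mathcal T_l\to\R^{M_l}$ satisfies $\|u\|_\infty\le2\|T_lu\|_\infty$. For each $y$, the functional $T_lu\mapsto u(y)$ thus has norm at most $2$. Extend it to $(\R^{M_l},\|\cdot\|_\infty)$ by the Hahn--Banach theorem. Together, these extensions form a linear operator $J_l$ from $\R^{M_l}$ into the bounded functions, with $\|J_l\|\le2$ and $J_lT_lu=u$.

Apply Lemma \ref{lem:CP} to $T_l$, whose norm is at most $\sqrt{s_l}$, with $k_l=\lceil R^d2^{-l/2}\rceil$. We include in our space the image under $J_l$ of the resulting subspace. Since $\log(1+M_l/k_l)\lesssim l+1$, this image approximates $u_{A,l}$ within a constant multiple of
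\[
s_l\sqrt{(l+1)/k_l}\lesssim R^{-1-d/2}\,2^{-l/4}\sqrt{l+1}.
\]
These errors sum to $O(R^{-1-d/2})$. The total dimension is at most $|\Lambda_*|+\sum_{l\le l_*}k_l\lesssim R^d$.

\medskip\noindent
Step 2: \emph{The upper bounds hold if $p\ge m$.}
In this case $r=m$, and \eqref{eq:trivial} bounds $G_p$. Choose $R\asymp\eps^{-2/(d+2)}$ so that the error in Step 1 is less than $\eps/4$. Restrict the space of Step 1 to the grid $X$ of \eqref{eq:net}, and add the constants. We obtain a subspace $E\subseteq\R^X$ with
\[
\dim E\lesssim\eps^{-2d/(d+2)}=\eps^{-2(m-1)/(m+1)} .
\]
For each $A\in\A_p$, choose $V(A)\in E$ with $\max_X|V(A)-\phi_A|\le\eps/4$. Let $Q$ be the cone of nonnegative elements of $E$, and let $q=\one$. Then $Q$ is closed, convex and pointed, $q$ is an interior point of $Q$ in $E$, and $\psi_q(v)=\max_Xv$. Hence \eqref{eq:net} yields \eqref{eq:strong}.

\medskip\noindent
Step 3: \emph{The upper bounds hold if $p<m$.}
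Let $\mathcal W$ be the finite set of $p\times m$ matrices whose rows are vertices of $C$, with repetitions allowed. Let $\rho'$ denote the function $\rho$ for the data $(\R^{p+},\one)$. We claim that
\begin{equation}\label{eq:project}
\rho(A,B)=\max_{W\in\mathcal W}\rho'(WA,WB)\quad\text{for all }A,B\in\A_p .
\end{equation}
The right side is at most the left side because $\max_l(Wy)_l\le\psi_e(y)$. For the converse, let $b\in B$ attain the maximum in $\rho(A,B)$. For each $a\in A$, choose a vertex $w_a$ with $w_a^\top(a-b)=\psi_e(a-b)$. Since $|A|\le p$, some $W\in\mathcal W$ has all these vertices among its rows. Then $\rho'(WA,WB)\ge\min_a\psi_e(a-b)=\rho(A,B)$, which proves \eqref{eq:project}.

Put $\lambda=\max_{W\in\mathcal W}\|W\|$. Let $(V',Q',q')$ be either of the vectorizations given by Step 2 for $(\R^{p+},\one)$, with accuracy $\eps/\lambda$. Define
\[
V(A)=\bigl(\lambda V'(\lambda^{-1}WA)\bigr)_{W\in\mathcal W},\qquad Q=(Q')^{\mathcal W},\qquad q=(q')_{W\in\mathcal W}.
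\]
The Gerstewitz function of a product is the maximum of those of its factors. So \eqref{eq:project} gives \eqref{eq:strong}. The dimension is multiplied by the constant $|\mathcal W|$, and $Q$ is an orthant if $Q'$ is.
\end{proof}

The resulting vector problem can be taken to be smooth.

\begin{corollary}\label{cor:smooth}
Let $K$ be finitely generated, $r=\min\{m,p\}$, and $F(x)\subset\B$ for all $x$ in an open set $\Omega$. There are $N\lesssim\eps^{-2(r-1)/(r+1)}$, a pointed solid polyhedral cone $Q\subset\R^N$, an element $q\in\mathrm{int}(Q)$ and a $C^\infty$ function $g:\Omega\to\R^N$ such that
\[
\bigl|\psi_q(g(x)-g(y))-\rho(F(x),F(y))\bigr|\le\eps\quad\text{for all }x,y\in\Omega .
\]
The dimension and the cone are independent of $n$ and $F$.
\end{corollary}

\begin{proof}
Take $(V,Q,q)$ from Theorem \ref{thm:upper} with accuracy $\eps/4$. Choose a locally finite smooth partition of unity $\{\chi_j\}$ on $\Omega$ and points $x_j\in\Omega$ such that $\rho(F(x),F(x_j))$ and $\rho(F(x_j),F(x))$ are at most $\eps/8$ on the support of $\chi_j$. Put $g=\sum_j\chi_jV(F(x_j))$. By sublinearity, $\psi_q(\pm(g(x)-V(F(x))))\le3\eps/8$. The total error is therefore at most $\eps/4+2\cdot3\eps/8=\eps$.
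\end{proof}

In particular, on every subset of $\Omega$, a weakly minimal solution for either of $g$ and $F$ is $\eps$-weakly minimal for the other. Also, every sequence $\{x_k\}$ along which $g$ decreases with respect to $Q$ satisfies $F(x_l)\preceq^\ell F(x_k)+\eps e$ for all $l\ge k$. Thus the error does not accumulate over the iterations.

\subsection{Cones with curvature}

For two-point images and a finitely generated cone, the exponent is $2/3$ in every dimension $m$. Curvature makes it strictly larger. The proof reduces the question to the linear approximation of ridge functions $t^+$, whose widths are studied in \cite{SX}. We need an estimate on a thin box, so we prove it directly.

\begin{theorem}\label{thm:curved}
Suppose that $\psi_e$ is twice continuously differentiable near a point at which its Hessian has rank $\kappa\ge1$. Then
\[
N_p(\eps)\ge N_2(\eps)\gtrsim\eps^{-\max\{(\kappa+4)/6,\ (\kappa+1)/3\}} .
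\]
For the Lorentz cone in $\R^m$, with $m\ge3$ and $e=(0,\ldots,0,1)^\top$, this holds with $\kappa=m-2$.
\end{theorem}

\begin{proof}
The last assertion follows from $\psi_e(y)=y_m+\|(y_1,\ldots,y_{m-1})\|$. The first inequality follows by restriction. Now fix an $\eps$-vectorization of $\A_2$ in dimension $N$, and let $H$ and $\eta$ be as in Section \ref{sec:lower}.

\medskip\noindent
Step 1: \emph{The space $H$ approximates a family of ridge functions.}
By translating along $e$ and scaling, we may assume that the given point $v_1$ lies in $\mathcal D\cap\eta\B$. It is nonzero, since a sublinear function that is differentiable at $0$ is linear. Put $w_1=\nabla\psi_e(v_1)$ and $\Sigma=\nabla^2\psi_e(v_1)$. Homogeneity gives $w_1^\top v_1=0$ and $\Sigma v_1=0$. By Lemma \ref{lem:span}, there is $v_2\in\mathcal D\cap\eta\B$ whose gradient $w_2$ satisfies $w_2^\top v_1\ne0$. Let $P$ be an $m\times\kappa$ matrix whose columns form an orthonormal basis of the range of $\Sigma$. Define
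\[
\zeta(b)=P^\top\bigl(\nabla\psi_e(v_1-b)-w_1\bigr),\qquad\beta(b)=\psi_e(v_2-b)-\psi_e(v_1-b).
\]
The derivative of $(\zeta,\beta)$ at $0$ is $b\mapsto(-P^\top\Sigma b,\,(w_1-w_2)^\top b)$. Its first component is onto $\R^\kappa$, and it sends $v_1$ to $(0,-w_2^\top v_1)\ne0$. So it is surjective. Fix a closed ball about $0$, contained in $\eta\B$, such that $\psi_e$ is twice continuously differentiable near $v_1-b$ for all $b$ in it. By Lemma \ref{lem:open}, the image of this ball contains a cube $[0,c_0]^{\kappa+1}$ with $0<c_0\le\min\{\eta/2,1/\kappa\}$.

For $\sigma\in[0,c_0]$ and $y\in[0,\sqrt\eps]^\kappa$, consider
\[
A(\sigma,y)=\{v_1+Py+(\sigma-w_1^\top Py)e,\ v_2\}.
\]
In Lemma \ref{lem:forced}, we have $D_1=O(\eps)$ and $D_2=0$. By Taylor's formula, the minimum in that lemma is
\[
\psi_e(v_2-b)-\bigl(\beta(b)-\sigma-\zeta(b)^\top y\bigr)^++O(\eps).
\]
Since $H$ contains the constants, for every $(\zeta,\beta)\in[0,c_0]^{\kappa+1}$ some $h\in H$ satisfies $h(A(\sigma,y))=(\beta-\sigma-\zeta^\top y)^++O(\eps)$ uniformly in $(\sigma,y)$.

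Fix a scale $\lambda\in[\sqrt\eps,c_0/2]$, and put $a=\sqrt\eps/\lambda\le1$. Substitute $\sigma=\lambda s$, $y=\sqrt\eps\,z$ and $\beta=\lambda\tau$, where $(s,z)\in[0,1]^{1+\kappa}$ and $\tau\in[0,2]$. Write
\[
t_\zeta(s,z)=s+a\,\zeta^\top z\in[0,2].
\]
To ensure measurability, round $(s,z)$ to a finite grid of mesh at most $\eps$ before evaluating the elements of $H$. Then add all affine functions of $(s,z)$ and complexify. We obtain a subspace of $L^2([0,1]^{1+\kappa})$ of dimension at most $N+\kappa+3$. Its orthogonal projection $\Pi$ satisfies
\begin{equation}\label{eq:ridge}
\bigl\|(\mathrm{Id}-\Pi)(\tau-t_\zeta)^+\bigr\|_2\lesssim\eps/\lambda\quad\text{for all }\tau\in[0,2],\ \zeta\in[0,c_0]^\kappa .
\end{equation}

\noindent
Step 2: \emph{Any subspace with this property is large.}
For $j\in\mathbb N$ and $t\in[0,2]$, integration by parts gives
\[
\int_0^2(\tau-t)^+\exp(2\pi\iu j\tau)\,d\tau=\frac{2-t}{2\pi\iu j}+\frac{1-\exp(2\pi\iu jt)}{(2\pi j)^2}.
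\]
Put $E_{j,\zeta}=\exp(2\pi\iu jt_\zeta)$, which is a unit vector in $L^2$. The operator $\mathrm{Id}-\Pi$ annihilates affine functions. Thus \eqref{eq:ridge} and Bessel's inequality in the variable $\tau$ give
\[
\sum_{j\ge1}j^{-4}\bigl(1-\|\Pi E_{j,\zeta}\|_2^2\bigr)\lesssim(\eps/\lambda)^2 .
\]
Take $R=\lfloor c(\lambda/\eps)^{2/3}\rfloor$ with a small constant $c>0$. Then $R\ge1$ for small $\eps$, and
\begin{equation}\label{eq:mass}
\sum_{R<j\le2R}\|\Pi E_{j,\zeta}\|_2^2\ge R-O\bigl(R^4\eps^2/\lambda^2\bigr)\ge R/2\quad\text{for all }\zeta\in[0,c_0]^\kappa .
\end{equation}

On the other hand, let $h\in L^2$ be a unit vector, and let $h_j(z)$ be its $j$-th Fourier coefficient in $s$. The inner product $\langle h,E_{j,\zeta}\rangle$ is the Fourier transform of $h_j$ at $ja\zeta$. By Plancherel's theorem,
\[
\sum_{R<j\le2R}\int_{\R^\kappa}|\langle h,E_{j,\zeta}\rangle|^2\,d\zeta=\sum_{R<j\le2R}(ja)^{-\kappa}\|h_j\|_2^2\le(Ra)^{-\kappa}.
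\]
Sum this inequality over an orthonormal basis of the range of $\Pi$, and compare with the integral of \eqref{eq:mass}. We get
\[
N+\kappa+3\ge\tfrac12c_0^\kappa R^{\kappa+1}a^\kappa\gtrsim(\lambda/\eps)^{2(\kappa+1)/3}\bigl(\sqrt\eps/\lambda\bigr)^\kappa .
\]
The choice $\lambda=c_0/2$ gives the exponent $(\kappa+4)/6$, and the choice $\lambda=\sqrt\eps$ gives $(\kappa+1)/3$.
\end{proof}

\subsection{Images of unbounded cardinality}

If the cardinality is not bounded, general cones offer no advantage in order over the orthant.

\begin{theorem}\label{thm:infinite}
For every cone $K$, we have $N_\infty(\eps)\asymp G_\infty(\eps)\asymp\eps^{-(m-1)}$.
\end{theorem}

\begin{proof}
By \eqref{eq:trivial}, only the lower bound on $N_\infty$ is needed. Choose $w_0\in\mathrm{int}(K^*)$. The hyperplane $w_0^\perp$ meets $-K$ only at $0$, so $\psi_e(y)\gtrsim\|y\|$ on it. Hence there are points $b_0,\ldots,b_\nu\in\eta_0\B\cap w_0^\perp$, with $\nu\gtrsim\eps^{-(m-1)}$, such that $\psi_e(b_i-b_j)\ge5\eps$ for $i\ne j$.

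For $j\in[\nu]$, let $h_j\in H$ be given by Lemma \ref{lem:sandwich} for $A_0=\{b_i\mid i\ne j\}$ and $B_0=\{b_j\}$. For $S\subseteq[\nu]$, put $A_S=\{b_0\}\cup\{b_i\mid i\in S\}$. If $j\in S$, then $\rho(A_S,B_0)\le0$, so $h_j(A_S)\le\eps$. If $j\notin S$, then $\rho(A_0,A_S)\le0$, so $h_j(A_S)\ge3\eps$. The functions $h_j-2\eps$ therefore realize all $2^\nu$ strict sign patterns. Hence they are linearly independent, and $N+1\ge\nu$.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}
Let $K=\R^{2+}$ and $F(x)=\{(x_1,x_2)^\top,(x_3,x_4)^\top\}$. The rank condition holds everywhere. By Theorem \ref{thm:exact}, $F$ has an exact vectorization near $x$ if and only if $x_1\ne x_3$ and $x_2\ne x_4$. On $\B\times\B$, accuracy $\eps$ requires dimension of order $\eps^{-1}$ with the componentwise order, and of order $\eps^{-2/3}$ with the best cone.
\end{example}

\begin{example}
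Some nondegeneracy is needed in Theorem \ref{thm:exact}(ii). For $K=\R^{2+}$, the mapping $F(x)=\{(x,0)^\top,(x,1)^\top\}$ on $\R$ has no regular point. Nevertheless, $g(x)=(x,0)^\top$ and $Q=K$ form an exact vectorization.
\end{example}

\begin{example}
Consider images with at most $100$ points and $K=\R^{3+}$, the format of \cite[Example 6.1]{GRPY}. For this class, $G_p(\eps)\asymp\eps^{-2}$ and $N_p(\eps)\asymp\eps^{-1}$. For the Lorentz cone in $\R^3$, used in \cite[Example 6.5]{GRPY}, we have $N_2(\eps)\gtrsim\eps^{-5/6}$. In contrast, every fixed polyhedral approximation of that cone has $N_2(\eps)\asymp\eps^{-2/3}$.
\end{example}

\begin{example}
Worst-case robust optimization uses the upper set less relation $A\subseteq B-K$ \cite{Ide}. This relation is equivalent to $-B\preceq^\ell-A$. Passing from $V$ to $A\mapsto-V(-A)$ shows that all our results hold for it as well. In the regularity and rank conditions, minimal elements are then replaced by maximal ones.
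\end{example}

\section{Conclusion}\label{sec:conclusion}

We have studied the replacement of a set optimization problem of finite cardinality by one vector problem in the same variables. Under a rank condition, regularity is necessary and sufficient for an exact local replacement (Theorem \ref{thm:exact}). So, in general, the changing vector problems in \cite{BQT,GRPY} cannot be merged into one fixed problem that represents the order, whatever convex cone is used.

For approximate replacement and finitely generated cones, we have found the exact order of the least dimension (Theorems \ref{thm:lower} and \ref{thm:upper}). Its exponent is less than $2$ for all numbers of objectives and scenarios. No such uniform bound holds for curved cones or for unbounded cardinality (Theorems \ref{thm:curved} and \ref{thm:infinite}).

The following questions remain open.

\begin{itemize}
\item For Lorentz cones, Theorem \ref{thm:curved} and \eqref{eq:trivial} show that the exponent grows linearly with $m$. They do not determine its value.

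\item The subspaces supplied by Lemma \ref{lem:CP} are not explicit, and our constants depend on $K$, $e$ and $p$. An efficiently computable construction would be needed for numerical use.

\item Corollary \ref{cor:smooth} compares values and weakly minimal solutions, and makes no claim about stationary points. The dimension needed to preserve approximate stationarity as well is not determined here.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Alon} Alon, N.: Perturbed identity matrices have high rank: proof and applications. Combin. Probab. Comput. \textbf{18}, 3--15 (2009)

\bibitem{BQT} Bouza, G., Quintana, E., Tammer, C.: A steepest descent method for set optimization problems with set-valued mappings of finite cardinality. J. Optim. Theory Appl. \textbf{190}, 711--743 (2021). Numbering as in arXiv:2107.12122

\bibitem{CP} Carl, B., Pajor, A.: Gelfand numbers of operators with values in a Hilbert space. Invent. Math. \textbf{94}, 479--504 (1988)

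\bibitem{DM} Dushnik, B., Miller, E.W.: Partially ordered sets. Amer. J. Math. \textbf{63}, 600--610 (1941)

\bibitem{EG} Eichfelder, G., Gerlach, T.: On classes of set optimization problems which are reducible to vector optimization problems and its impact on numerical test instances. In: Variational Analysis and Set Optimization. CRC Press (2019)

\bibitem{EQR} Eichfelder, G., Quintana, E., Rockt\"aschel, S.: A vectorization scheme for nonconvex set optimization problems. SIAM J. Optim. \textbf{32}, 1184--1209 (2022)

\bibitem{Newton} Ghosh, D., Anshika, Ansari, Q.H., Zhao, X.: Newton method for set optimization problems with set-valued mapping of finitely many vector-valued functions. arXiv:2409.19636 (2024)

\bibitem{GRPY} Ghosh, D., Raushan, R., Peng, Z.-Y., Yao, J.-C.: Nonlinear conjugate gradient methods for optimization of set-valued mappings of finite cardinality. arXiv:2412.20168 (2024)

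\bibitem{GTV} Giovannelli, T., Tan, J., Vicente, L.N.: Stochastic set-valued optimization and its application to robust learning. arXiv:2603.17691 (2026)

\bibitem{HR} Hern\'andez, E., Rodr\'iguez-Mar\'in, L.: Nonconvex scalarization in set optimization with set-valued maps. J. Math. Anal. Appl. \textbf{325}, 1--18 (2007)

\bibitem{Ide} Ide, J., K\"obis, E., Kuroiwa, D., Sch\"obel, A., Tammer, C.: The relationship between multi-objective robustness concepts and set-valued optimization. Fixed Point Theory Appl. \textbf{2014}, 83 (2014)

\bibitem{Jahn} Jahn, J.: Vectorization in set optimization. J. Optim. Theory Appl. \textbf{167}, 783--795 (2015)

\bibitem{Karaman} Karaman, E., Atasever G\"uven\c{c}, \.I., Soyertem, M., Tozkan, D., K\"u\c{c}\"uk, M., K\"u\c{c}\"uk, Y.: A vectorization for nonconvex set-valued optimization. arXiv:1706.02579 (2017)

\bibitem{Kashin} Kashin, B.S.: Diameters of some finite-dimensional sets and classes of smooth functions. Math. USSR Izv. \textbf{11}, 317--333 (1977)

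\bibitem{KTZ} Khan, A.A., Tammer, C., Z\u{a}linescu, C.: Set-valued Optimization: An Introduction with Applications. Springer (2015)

\bibitem{Kumar} Kumar, K., Ghosh, D., Yao, J.-C., Zhao, X.: Nonlinear conjugate gradient methods for unconstrained set optimization problems whose objective functions have finite cardinality. Optimization (2024)

\bibitem{LP18} Lucambio P\'erez, L.R., Prudente, L.F.: Nonlinear conjugate gradient methods for vector optimization. SIAM J. Optim. \textbf{28}, 2690--2720 (2018)

\bibitem{LP26} Lucambio P\'erez, L.R., Prudente, L.F.: On the Fletcher--Reeves and Dai--Yuan conjugate gradient methods for vector optimization. arXiv:2611.37617 (2026)

\bibitem{HZ} Raushan, R., Ghosh, D., Peng, Z.-Y.: Hager--Zhang conjugate gradient method for set optimization with set-valued objective map of finite cardinality. arXiv:2607.13383 (2026)

\bibitem{SX} Siegel, J.W., Xu, J.: Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. Found. Comput. Math. \textbf{24}, 481--537 (2024)

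\end{thebibliography}

\end{document}
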